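Claude

*Autonomous unpublished manuscript*

УДК 519.21

MSC 90C15, 60G10, 60F10

# ON LARGE DEVIATIONS IN STOCHASTIC PROGRAMMING WITHOUT EXPONENTIAL MOMENTS

**ABSTRACT.** A stochastic program on a compact subset of $\mathbb R^m$, with a continuous and integrably bounded loss, is approximated from a stationary sample. The large deviation bounds of Knopov and Kasitskaya require the centered losses to lie in a compact set of functions. We assume instead that the modulus of continuity has a power tail of some order $s>0$. The error exponent is then at least $s/(s+d)$ times an entropy exponent, where $d$ is the dimension of the set of decisions under test. This factor cannot be increased. Under a minorization condition, satisfied by independent samples, the entropy exponent is exact for $s=\infty$ at all but countably many thresholds. For any $s>0$ we give a condition on the loss that is sufficient for exponential convergence of the solutions under the first hypermixing hypothesis, and necessary under minorization. For independent samples we also prove a full large deviation principle for the solutions of strictly convex problems with finite moments of all orders. For such samples we compute the upper logarithmic limit for the optimal value, apart from countably many thresholds, with no condition on the modulus of continuity.

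**KEYWORDS:** stochastic programming, empirical means, stationary sequence, hypermixing, heavy tails, large deviations.

## INTRODUCTION

The method of empirical means replaces an expected loss by its average over the observations. One wants to know how fast the probability of a fixed error in the optimal value or in the solution tends to zero.

Kaniovski, King and Wets [1] obtained exponential bounds for independent observations. Knopov and Kasitskaya [2, Theorem 1] obtained them under the first hypermixing hypothesis [3], assuming that all centered losses belong to one compact set of continuous functions. The extensions to unbounded losses in [4, 5] require exponential moments of the loss and of its Hölder or calmness constant. These arguments go through uniform convergence of the empirical function, which cannot be exponentially fast unless the loss has an exponential moment. Exact exponents for multidimensional M-estimators are known under exponential moment conditions [6]. For heavier tails there are finite-sample bounds [7], which do not identify the exponent.

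We work without exponential moments of the loss. Theorem 1 contains Theorem 1 of [2]. It shows that a tail of order $s$ for the modulus of continuity costs at most a factor $s/(s+d)$ in the entropy exponent. Theorem 2 characterizes exponential convergence of the solutions when $s>0$ and the sample satisfies both a hypermixing and a minorization inequality. Theorem 3 treats convex problems, where a first moment already gives the factor $1/m$ for the distance to the solution. Theorem 4 shows that these factors are optimal. Theorem 5 treats the optimal value for independent observations and an arbitrary continuous, integrably bounded loss.

Several ideas are taken from earlier work. Bounding the probability of a convex event by conditioning is due to Csiszár [8], and the lower bounds use the standard change of measure [3]. Local minima of the loss go back to Wald [9]. One-sided exponential moments of loss differences appear as sufficient conditions in learning theory [10]. For sums and empirical measures, missing exponential moments are known to invalidate Cramér's upper bound in some cases [11] and to add a linear term to the entropy [12]. To our knowledge, the optimal factors, the criterion and the exact formulas under the present assumptions are new.

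## 1. STOCHASTIC OPTIMIZATION PROBLEM WITH AN UNBOUNDED LOSS

Let $\{\xi_i, i\in\mathbb Z\}$ be a strictly stationary sequence in a measurable space $Y$. Write $\pi$ for the law of $\xi_0$ and $P_n$ for the law of $(\xi_1,\dots,\xi_n)$. Let $X\subset\mathbb R^m$ be nonempty and compact. Let $f:X\times Y\to\mathbb R$ be continuous in $x$ and measurable in $y$. We always assume
$$E\|f(\cdot,\xi_0)\|<\infty, \tag{1}$$
where $\|\cdot\|$ is the norm of $C(X)$. Put
$$F(x)=Ef(x,\xi_0),\qquad F^*=\min_XF,\qquad F_n(x)=\frac1n\sum_{i=1}^nf(x,\xi_i).$$

All the errors of interest can be expressed through one functional. Take nonempty closed sets $A,W\subset X$ and $a,b\in\{0,1\}$, and define
$$T(z)=a\min_Az-b\min_Wz,\qquad z\in C(X). \tag{2}$$
For $A=W=X$, the choices $(a,b)=(1,0)$ and $(0,1)$ describe the lower and upper deviations of the optimal value. For $a=b=1$, $W=X$ and $t\ge0$, the event $\{T(F_n)\le t\}$ means that $A$ contains a $t$-optimal point of the empirical problem.

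Let $D(Q\|P)$ denote relative entropy. In all entropy minimizations below, **the first measure is required to have a bounded density with respect to the second**. For such a law $\nu$ on $Y$, write $F_\nu=\int f(\cdot,y)\,\nu(dy)$. With $\inf\varnothing=\infty$, define
$$S(t)=\inf\{D(\nu\|\pi):T(F_\nu)\le t\},$$
$$H_n(t)=\frac1n\inf\{D(Q\|P_n):T(E_QF_n)\le t\},\qquad H(t)=\liminf_{n\to\infty}H_n(t).$$
The function $S$ is the exponent suggested by Sanov's theorem. Both $S$ and $H$ are nonincreasing, so their one-sided limits agree outside a countable set. We shall often use the entropy inequality
$$D(Q\|P)\ge E_Qg-\ln E_Pe^g,\qquad g\in L^1(Q). \tag{3}$$

Let $\omega(z,r)=\max\{|z(x)-z(w)|:x,w\in X,\ |x-w|\le r\}$. The following conditions will be used.

**(R$_s$)** For every $\eta>0$, $\;P\{\omega(f(\cdot,\xi_0),r)>\eta\}=O(r^s)$ as $r\downarrow0$. Condition (R$_\infty$) means that this holds for every $s<\infty$.

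**(M)** There are $p\ge1$ and an integer $\ell\ge1$ such that $E\prod_{j=1}^kg(\xi_{j\ell})\le\|g(\xi_0)\|_{L^p}^k$ for all $k$ and all measurable $g\ge0$.

**(L)** There is $\gamma\in(0,1]$ such that $P_{j+k}\ge\gamma\,P_j\otimes P_k$ for all $j,k\ge1$.

If $f$ is Hölder of order $\beta$ in $x$, and its Hölder constant has a finite moment of order $q>0$, then (R$_{\beta q}$) holds by Markov's inequality.

The first hypermixing hypothesis requires $\|\zeta_1\cdots\zeta_k\|_{L^1}\le\prod_j\|\zeta_j\|_{L^{\alpha(\ell)}}$ for variables that depend on $\ell$-separated time intervals, with $\alpha(\ell)\to1$. It therefore implies (M).

Independent observations satisfy (M) and (L) with $p=\ell=\gamma=1$. Both conditions also hold for a stationary Markov chain whose transition density with respect to $\pi$ is bounded above and away from zero. For (M), note that a sufficiently high power of its transition operator maps $L^2$ into $L^4$ with norm one.

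**Theorem 1.** *Assume* (R$_s$) *with $0<s\le\infty$, and let $A$ contain $r$-nets of cardinality $O(r^{-d})$ as $r\downarrow0$. Then for every $t$,*
$$\limsup_{n\to\infty}\frac1n\ln P\{T(F_n)\le t\}\le-\frac{s}{s+d}\,H(t+), \tag{4}$$
*where the factor equals $1$ for $s=\infty$. If $a=0$, then (4) holds with factor $1$ and without* (R$_s$)*. The following assertions do not require* (R$_s$)*.*

1. *Under* (M)*, $H\ge S/(p\ell)$. For independent observations, $H=S$.*

2. *Under* (L)*,*
$$\liminf_{n\to\infty}\frac1n\ln P\{T(F_n)\le t\}\ge-H(t-). \tag{5}$$

3. *Suppose that $f(\cdot,y)-F\in K$ for all $y$, where $K\subset C(X)$ is convex and compact. For finite signed measures $\sigma$ on $X$, put*
$$\Lambda(\sigma)=\limsup_{n\to\infty}\frac1n\ln Ee^{n\int(F_n-F)\,d\sigma},\qquad I(z)=\sup_\sigma\Big\{\int z\,d\sigma-\Lambda(\sigma)\Big\}.$$
*Then*
$$H(t+)\ge\inf\{I(z):z\in K,\ T(F+z)\le t\}. \tag{6}$$

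*In particular, under* (R$_\infty$) *and* (L)*, $n^{-1}\ln P\{T(F_n)\le t\}\to-H(t)$ for all but countably many $t$.*

*Proof.* For $x\in A$, the functional $G_x(z)=az(x)-b\min_Wz$ is convex and continuous, and $T=\min_{x\in A}G_x$. Suppose that $B=\{G_x(F_n)\le t\}$ has positive probability, and let $Q=P_n(\cdot\mid B)$. This measure has a bounded density, and $D(Q\|P_n)=-\ln P_n(B)$. Jensen's inequality gives $T(E_QF_n)\le G_x(E_QF_n)\le t$. Hence
$$P\{G_x(F_n)\le t\}\le e^{-nH_n(t)}.$$
For $a=0$ we have $G_x=T$, so this case is settled.

Let $a=1$, and take an $r$-net in $A$ with $N(r)$ points. If $T(F_n)\le t$ and $\omega(f(\cdot,\xi_i),r)\le\eta$ for all $i\le n$, then $G_x(F_n)\le t+\eta$ at some point $x$ of the net. Therefore
$$P\{T(F_n)\le t\}\le N(r)e^{-nH_n(t+\eta)}+\sum_{i=1}^nP\{\omega(f(\cdot,\xi_i),r)>\eta\}. \tag{7}$$
Let $s<\infty$ and $0<c<H(t+\eta)$, and choose $r=e^{-cn/(s+d)}$. For large $n$, the right side of (7) is $O(ne^{-ncs/(s+d)})$. Letting $c\uparrow H(t+\eta)$ and then $\eta\downarrow0$ proves (4). Under (R$_\infty$), let $s\to\infty$ as well.

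*Assertion 1.* Split $\{1,\dots,n\}$ into residue classes modulo $\ell$. Hölder's inequality and (M) give, for measurable $g:Y\to[-\infty,\infty)$,
$$E\exp\Big\{\frac1{p\ell}\sum_{i=1}^ng(\xi_i)\Big\}\le\big(Ee^{g(\xi_0)}\big)^{n/(p\ell)}. \tag{8}$$
Given $Q$, let $\nu=q\pi$ be the average of its $n$ marginals. Then $q$ is bounded and $E_QF_n=F_\nu$. Using (3) and (8) with $g=\ln q$, we get $D(Q\|P_n)\ge nD(\nu\|\pi)/(p\ell)$. Thus $H_n\ge S/(p\ell)$. For independent observations, $Q=\nu^{\otimes n}$ also gives $H_n\le S$.

*Assertion 2.* Let $Q$ have a bounded density with respect to $P_k$, and put $z=E_QF_k$. We show that for every $\delta>0$,
$$\liminf_{n\to\infty}\frac1n\ln P\{\|F_n-z\|<\delta\}\ge-\frac{D(Q\|P_k)+\ln(1/\gamma)}k. \tag{9}$$
Write $n=Nk+j$ with $0\le j<k$, and set
$$\widetilde P=P_k^{\otimes N}\otimes P_j,\qquad \widetilde Q=Q^{\otimes N}\otimes P_j,\qquad B=\{\|F_n-z\|<\delta\}.$$
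By (L), $P_n\ge\gamma^N\widetilde P$. By (1) and the law of large numbers in the separable Banach space $C(X)$, $\widetilde Q(B)\to1$. Applying (3) to $g=\mathbf 1_B\ln(1/\widetilde P(B))$ gives
$$\widetilde Q(B)\ln\frac1{\widetilde P(B)}\le ND(Q\|P_k)+\ln2.$$
This proves (9).

If $T(z)\le t'<t$, then $T\le t$ on a neighborhood of $z$. So the left side of (5) is at least $-H_k(t')-k^{-1}\ln(1/\gamma)$ for every $k$. Let $k\to\infty$ along a subsequence that realizes $H(t')$, and then let $t'\uparrow t$.

*Assertion 3.* Suppose that $H(t+)<c$. There are $n_j\to\infty$ and measures $Q_j$ with $D(Q_j\|P_{n_j})<cn_j$ such that the functions $z_j=E_{Q_j}F_{n_j}-F\in K$ satisfy $T(F+z_j)\le t+1/j$. Along a subsequence, $z_j\to z\in K$, and $T(F+z)\le t$. Apply (3) to $g=n_j\int(F_{n_j}-F)\,d\sigma$ and pass to the limit. This gives $\int z\,d\sigma-\Lambda(\sigma)\le c$ for every $\sigma$, so $I(z)\le c$. $\square$

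To recover Theorem 1 of [2], note that the compactness assumption in assertion 3 implies (R$_\infty$) by equicontinuity. Apply (4) and (6) in three cases:

- $T(z)=\min_Xz$ and $t=F^*-\varepsilon$;
- $T(z)=-\min_Xz$ and $t=-F^*-\varepsilon$;
- $a=b=1$ and $t=0$, where $W$ is the ball in $X$ around the solution $x_0$ on which $F(x)\ge F^*+\psi(|x-x_0|)$ for the conditioning function $\psi$, and $A=\{x\in W:F(x)\ge F^*+2\varepsilon\}$.

In each case $T(F+z)\le t$ forces $\|z\|\ge\varepsilon$. The exponent is therefore at least $\inf\{I(z):z\in K,\|z\|\ge\varepsilon\}$, which gives inequalities (3)–(5) of [2].

## 2. A CRITERION FOR EXPONENTIAL CONVERGENCE OF THE SOLUTIONS

Put $X_\varepsilon=\{x\in X:F(x)\ge F^*+\varepsilon\}$. We say that measurable minimum points $x_n$ of $F_n$ *converge exponentially* if
$$\limsup_{n\to\infty}\frac1n\ln P\{x_n\in X_\varepsilon\}<0\quad\text{for every }\varepsilon>0.$$
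By compactness, one may equally use the distance from $x_n$ to $\operatorname{argmin}F$. Uniqueness of the solution is not assumed.

The next condition says that each poor decision is beaten on average by a randomized competitor whose excess loss over that decision has an exponential upper tail.

**(C)** For every $\varepsilon>0$ there are $\lambda,\eta>0$ and $C<\infty$ with the following property. For each $x\in X_\varepsilon$ there is a probability measure $\mu_x$ on $X$ such that $g_x(y)=\int f(w,y)\,\mu_x(dw)-f(x,y)$ satisfies
$$Eg_x(\xi_0)\le-\eta,\qquad Ee^{\lambda g_x(\xi_0)}\le C. \tag{10}$$

**Theorem 2.**

1. *Assume* (M) *and* (R$_s$) *for some $s>0$. If* (C) *holds, then every sequence of measurable minimum points converges exponentially.*
2. *Assume* (L)*. If some sequence of measurable minimum points converges exponentially, then* (C) *holds.*

*Proof.* Fix $\varepsilon$ with $X_\varepsilon\ne\varnothing$, and let $T(z)=\min_{X_\varepsilon}z-\min_Xz$.

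*Assertion 1.* Put $U=\|f(\cdot,\xi_0)\|$ and $g=g_x(\xi_0)$, so that $|g|\le2U$. For $0<\theta\le\lambda$, considering the two signs of $g$ separately gives
$$e^{\theta g}-1-\theta g\le(\theta/\lambda)^2e^{\lambda g}+2\theta\min(\theta U^2,U).$$
By (1) and (10), the expectation of the right side is $o(\theta)$ uniformly in $x$. Fix $\theta>0$ such that $\ln Ee^{\theta g_x(\xi_0)}\le-3\theta\eta/4$ for all $x\in X_\varepsilon$.

If $T(F_\nu)\le\eta/2$, then $\int g_x\,d\nu\ge-\eta/2$ for some $x\in X_\varepsilon$. Inequality (3) then gives $D(\nu\|\pi)\ge\theta\eta/4$. Hence $S(\eta/2)>0$, and Theorem 1 with $d=m$ proves the assertion.

*Assertion 2.* Put $t=\varepsilon/8$. We first show that $S(t)>0$. Otherwise there are laws $\nu_j=q_j\pi$ with $D(\nu_j\|\pi)\to0$ and points $x_j'\in X_\varepsilon$ with $F_{\nu_j}(x_j')\le\min F_{\nu_j}+t$. Set
$$\alpha_j=\int(q_j-1)_+\,d\pi=\int(1-q_j)_+\,d\pi,\qquad \nu_j^+=\frac{(q_j-1)_+}{\alpha_j}\,\pi.$$
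Here $\alpha_j>0$ because $T(F)>t$, and $\alpha_j\to0$ by Pinsker's inequality. Since $(1-q_j)_+\le1$, condition (1) gives
$$F_{\nu_j}=F+\alpha_jF_{\nu_j^+}+o(1)\quad\text{in }C(X). \tag{11}$$
The inequality $(u-1)\ln u\le2(u\ln u-u+1)$ for $u\ge1$ gives
$$\alpha_jD(\nu_j^+\|\pi)\le2D(\nu_j\|\pi)+\alpha_j\ln(1/\alpha_j)\to0. \tag{12}$$

We now insert observations with law $\nu_j^+$ at frequency about $2\alpha_j$. Let
$$k_j=\lceil1/(2\alpha_j)\rceil,\qquad Q_j=P_{k_j}\otimes\nu_j^+,\qquad z_j=E_{Q_j}F_{k_j+1}=\frac{k_jF+F_{\nu_j^+}}{k_j+1}.$$
By (L), $Q_j$ has a bounded density with respect to $P_{k_j+1}$, and its relative entropy is at most $D(\nu_j^+\|\pi)+\ln(1/\gamma)$. With $\beta_j=1/(k_j\alpha_j)\to2$, relation (11) gives
$$(1+1/k_j)z_j=\beta_jF_{\nu_j}-(\beta_j-1)F+o(1).$$
Uniformly in $w\notin X_{\varepsilon/2}$, we obtain
$$(1+1/k_j)\big(z_j(x_j')-z_j(w)\big)\le\beta_jt-(\beta_j-1)\frac\varepsilon2+o(1)=-\frac\varepsilon4+o(1).$$
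So, for large $j$, every function within $\varepsilon/16$ of $z_j$ has all its minimum points in $X_{\varepsilon/2}$. By (9),
$$\liminf_{n\to\infty}\frac1n\ln P\{x_n\in X_{\varepsilon/2}\}\ge-2\alpha_j\big(D(\nu_j^+\|\pi)+2\ln(1/\gamma)\big).$$
The right side tends to zero by (12), which contradicts exponential convergence.

Now fix $0<c<S(t)$ and $x\in X_\varepsilon$. Let $\mathcal B$ be the convex set of laws $\nu$ with bounded density and $D(\nu\|\pi)\le c$. For a probability measure $\mu$ on $X$, put
$$\Phi(\mu,\nu)=\int F_\nu\,d\mu-F_\nu(x).$$
For each $\nu\in\mathcal B$ we have $\min_\mu\Phi(\mu,\nu)<-t$. The function $\Phi$ is affine in each argument and weakly continuous in $\mu$, and $\mu$ ranges over a compact convex set. Under these conditions the minimax theorem [13] states that $\min_\mu\sup_\nu\Phi=\sup_\nu\min_\mu\Phi$. Thus there is $\mu_x$ with
$$\int g_x\,d\nu\le-t\quad\text{for all }\nu\in\mathcal B. \tag{13}$$
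Taking $\nu=\pi$ gives the first inequality in (10).

Let $M=\max F-F^*>0$ and $u>M$. Suppose that $B=\{g_x>u\}$ has measure $\pi(B)=e^{-L}>0$. Put $\alpha=\min(1,c/L)$ and $\nu=(1-\alpha)\pi+\alpha\pi(\cdot\mid B)$. By convexity, $D(\nu\|\pi)\le\alpha L\le c$. Since $\int g_x\,d\pi\ge-M$, inequality (13) gives $\alpha u<M$. Hence $\alpha=c/L$ and $L>cu/M$. We have proved
$$\pi\{g_x>u\}\le e^{-cu/M},\qquad u>M.$$
The constants do not depend on $x$, so (10) holds with $\lambda=c/(2M)$. $\square$

Randomization in (C) is needed. For example, take three decisions with losses $1$, $\xi$ and $-\xi$, where $\xi$ is symmetric and integrable but has no exponential moment. The first decision is never empirically optimal, yet neither of the other two alone satisfies (10) against it.

## 3. CONVEX STOCHASTIC PROGRAMMING PROBLEMS

In this section $X$ is convex, and $f(\cdot,y)$ is finite and convex on an open convex set $O\supset X$. For some $s\in[1,\infty]$ we assume
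$$E|f(x,\xi_0)|^s<\infty,\qquad x\in O, \tag{14}$$
where $s=\infty$ means that all moments of finite order exist. For $s=1$ this says only that the loss is integrable near $X$.

**Theorem 3.** *Under these assumptions (1) and* (R$_s$) *hold, and the measures $\mu_x$ in* (C) *may be taken to be point masses. Moreover:*

1. *Let $x_0\in X$ and $\rho>0$, let $A=\{x\in X:|x-x_0|\ge\rho\}$ be nonempty, and let $T(z)=\min_Az-\min_Xz$. Then for $t\ge0$,*
$$\limsup_{n\to\infty}\frac1n\ln P\{A\text{ contains a }t\text{-optimal point of }F_n\}\le-\frac s{s+m-1}H(t+). \tag{15}$$

2. *Let the observations be independent, let $s=\infty$, and let every $f(\cdot,y)$ be strictly convex on $X$. Denote the minimum point of $F_\nu$ by $x_\nu$. Then $x_n$ satisfies the large deviation principle on $X$ with speed $n$ and rate function*
$$I_*(x)=\lim_{\delta\downarrow0}\,\inf\{D(\nu\|\pi):|x_\nu-x|<\delta\}.$$

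*Proof.* Choose a polytope in $O$ that contains a neighborhood of $X$. By convexity, the uniform norm and the Lipschitz constant of $f(\cdot,y)$ on $X$ are at most a constant times the maximum of $|f(\cdot,y)|$ over the vertices and one fixed point of $X$. Thus (14) implies (1) and (R$_s$). Replacing $\mu_x$ by the point mass at its barycenter does not increase $g_x$, so it preserves (10).

*Assertion 1.* Put
$$A'=\{x\in X:|x-x_0|=\rho\},\qquad W'=\{x\in X:|x-x_0|\le\rho\},$$
and $T'(z)=\min_{A'}z-\min_{W'}z$. We claim that $T(z)=T'(z)$ for convex $z$. Let $w$ minimize $z$ on $W'$.

If $w$ also minimizes $z$ on $X$, then the segment from $w$ to any $x\in A$ meets $A'$ at a point where $z\le z(x)$. So $\min_Az=\min_{A'}z$, and the claim holds. Otherwise a global minimum point lies in $A$. The segment joining it to $w$ meets $A'$ at a point where $z\le z(w)$, so $T(z)=T'(z)=0$.

The functions $F_n$ and $E_QF_n$ are convex. Hence $T$ and $T'$ define the same event and the same exponent $H$. The set $A'$ lies on a sphere, so Theorem 1 applies with $d=m-1$.

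*Assertion 2.* The function $I_*$ is lower semicontinuous by construction. If an open set contains $x_\nu$, it contains the minimum points of all functions close enough to $F_\nu$. The lower bound therefore follows from (9) with $k=\gamma=1$.

For a nonempty closed set $A$, let $T(z)=\min_Az-\min_Xz$. By Theorem 1 it is enough to show that $S(0+)\ge\inf_AI_*$. Suppose that $S(0+)<c$. There are laws $\nu_j$ with $D(\nu_j\|\pi)<c$ and points $x_j'\in A$ that are $(1/j)$-optimal for $F_{\nu_j}$. For $0<\delta\le\operatorname{diam}X$, put
$$\Delta(y)=\min_{x,w\in X,\ |x-w|\ge\delta}\Big\{\frac{f(x,y)+f(w,y)}2-f\Big(\frac{x+w}2,y\Big)\Big\}>0.$$
Choose $\lambda>0$ with $-\ln Ee^{-\lambda\Delta(\xi_0)}>c+1$. By (3), $\int\Delta\,d\nu_j\ge1/\lambda$. On the other hand, $|x_j'-x_{\nu_j}|\ge\delta$ would imply $\int\Delta\,d\nu_j\le1/(2j)$. Hence $|x_j'-x_{\nu_j}|\to0$. Any limit point $x\in A$ of the sequence $x_j'$ satisfies $I_*(x)\le c$. $\square$

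In particular, for independent observations and any convex loss that is integrable near $X$, condition (C) is necessary and sufficient for exponential convergence. In the same setting, the lower and upper exponents of the event in (15) lie between $S(t+)/m$ and $S(t-)$.

## 4. OPTIMALITY OF THE BOUNDS

The factors in (4) and (15) reflect a real effect. One rare observation can create a narrow minimum at a random place, whereas the entropy exponent also charges for specifying that place.

**Theorem 4.** *The following statements hold already for independent observations.*

1. *For every integer $d\ge1$ and $0<s<\infty$, the factor $s/(s+d)$ in (4) cannot be replaced by a larger constant. This applies both to solutions and to lower deviations of the optimal value.*
2. *For $m\ge2$ and $1\le s<\infty$, the factor $s/(s+m-1)$ in (15) cannot be replaced by a larger constant, even for strongly convex losses. Assertion 2 of Theorem 3 fails if only this $s$-th moment is assumed.*
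3. *Assertion 1 of Theorem 2 fails if* (R$_s$) *is omitted.*

*Proof.* An observation is a pair $(k,u)$ with independent components. The first component takes values in $\{0,1,\dots\}$ with probabilities
$$p_k=\theta k^{-m-2}e^{-k}\quad(k\ge1),\qquad p_0=1-\sum_{k\ge1}p_k\ge1-\theta,$$
where $\theta>0$ is small. Put $R_0=0$ and $R_k=e^{k/s}$ for $k\ge1$, so that $\sum p_kR_k^s<\infty$. The constants $C$ below do not depend on $\theta$.

*Assertion 1.* Let $m=d$ and $X=[0,1]^d\cup\{x_0\}$, with $x_0$ outside the cube. Let $u$ be uniform on the cube. Set $f(x_0,\cdot)=0$, and on the cube set
$$f=1-g,\qquad g(x,(k,u))=(k-R_k|x-u|)_+.$$
Conditions (1) and (R$_s$) hold. For $\lambda=1+d/s$ and every $x$ in the cube,
$$Ee^{\lambda g(x,\xi_0)}\le1+\sum_{k\ge1}p_ke^{\lambda k}(2k/R_k)^d\le1+C\theta.$$
In particular, $x_0$ is the unique solution when $\theta$ is small. By (3),
$$D(\nu\|\pi)\ge\lambda\max_x\int g(x,\cdot)\,d\nu-C\theta. \tag{16}$$

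For $T(z)=\min_{[0,1]^d}z-\min_Xz$, inequality (16) gives $S(0+)\ge\lambda-C\theta$. However, one observation with $k=n$ forces $T(F_n)=0$. So $P\{T(F_n)\le0\}\ge p_n=e^{-n+o(n)}$.

For $T(z)=\min_Xz$ and $t=-1$, we similarly have $S(t+)\ge2\lambda-C\theta$, while the probability is at least $p_{2n}=e^{-2n+o(n)}$.

In both cases, any factor greater than $1/\lambda=s/(s+d)$ fails for small $\theta$.

*Assertion 2.* Let $X=\{|x|\le2\}$, $x_0=0$ and $\rho=1$. Let $u$ be uniform on the unit sphere, and set
$$f(x,(k,u))=\tfrac12|x|^2-g(x,(k,u)),\qquad g(x,(k,u))=k\langle u,x\rangle-R_k\operatorname{dist}(x,\mathbb Ru).$$
The loss is strongly convex and satisfies (14). By symmetry, $F$ has its unique minimum at $0$.

For $|x|=1$ we have $P\{\operatorname{dist}(x,\mathbb Ru)\le r\}\le Cr^{m-1}$. Hence $Ee^{-R\operatorname{dist}(x,\mathbb Ru)}\le CR^{-(m-1)}$. With $\lambda=1+(m-1)/s$, it follows that
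$$Ee^{\lambda g(x,\xi_0)}\le1+C\sum_{k\ge1}p_ke^{\lambda k}R_k^{-(m-1)}\le1+C\theta.$$
Thus (16) holds with the maximum taken over the unit sphere.

Any average $G$ of the functions $g(\cdot,y)$ is positively homogeneous. Let $M=\max_{|x|=1}G(x)$. The minimum point of $z=\frac12|x|^2-G$ has norm $\min(2,M_+)$. For $0\le t<1/2$, the inequality $T(z)\le t$ is equivalent to $M\ge1-\sqrt{2t}$. Consequently,
$$S(0+)\ge\lambda-C\theta,\qquad \inf_{|x|\ge1}I_*(x)\ge\lambda-C\theta.$$
If the first observation has $k=n$ and all the others have $k=0$, then $|x_n|=1$. So
$$\liminf_{n\to\infty}\frac1n\ln P\{|x_n|\ge1\}\ge-1+\ln(1-\theta).$$
Taking $\theta$ small proves both claims.

*Assertion 3.* Use the first example with $p_k=\theta k^{-d-2}$ and $R_k=e^k$ for $k\ge1$. Condition (1) still holds, and $Ee^{g(x,\xi_0)}\le1+C\theta$. For small $\theta$ we have $F\ge1/2$ on the cube, and (C) holds with $\mu_x=\delta_{x_0}$. One observation with $k=n+1$ puts all minimum points of $F_n$ in the cube. This has probability at least $\theta(n+1)^{-d-2}$. $\square$

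## 5. THE OPTIMAL VALUE FOR AN ARBITRARY CONTINUOUS LOSS

For the optimal value, the effect of a single large observation can be computed exactly. Here $X$ is again any compact set, and no condition beyond continuity and (1) is imposed on the loss. Define
$$f_r(x,y)=\min\{f(w,y):w\in X,\ |w-x|\le r\},$$
$$V_x(v)=\sup_{r>0,\ \lambda\ge0}\big\{-\lambda v-\ln Ee^{-\lambda f_r(x,\xi_0)}\big\},\qquad V(v)=\inf_{x\in X}V_x(v),$$
$$V^+(v)=\inf\{D(\nu\|\pi):\min F_\nu\ge v\}.$$

**Theorem 5.** *For independent observations and every $v$,*
$$-V(v-)\le\limsup_{n\to\infty}\frac1n\ln P\{\min F_n\le v\}\le-V(v). \tag{17}$$
*Consequently, for all but countably many $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac1n\ln P\{|\min F_n-F^*|\ge\varepsilon\}=-\min\{V(F^*-\varepsilon),\,V^+(F^*+\varepsilon)\}. \tag{18}$$
*For stationary observations satisfying* (M)*, the upper bound in (17) holds with $V(v)/(p\ell)$ in place of $V(v)$.*

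*Proof.* Let $0<c<V(v)$. For each $x$, choose $r$ and $\lambda$ for which the expression defining $V_x(v)$ exceeds $c$. Finitely many of the corresponding balls cover $X$. On such a ball, $F_n\ge n^{-1}\sum_if_r(x,\xi_i)$. Markov's inequality and (8) bound the probability that this average is at most $v$ by $e^{-nc/(p\ell)}$. This proves the upper bounds.

For the lower bound, fix $v'<v$ and $x$ with $c=V_x(v')<\infty$. Put
$$\tau=\sup\{\lambda\ge0:Ee^{-\lambda f_r(x,\xi_0)}<\infty\text{ for some }r>0\},\qquad \Theta=\{0\}\cup[0,\tau).$$
For $\lambda\in\Theta$, let $\varphi(\lambda)=\ln Ee^{-\lambda f(x,\xi_0)}$. Dominated convergence as $r\downarrow0$ gives $-\lambda v'-\varphi(\lambda)\le c$.

Let $\nu_\lambda$ have density $e^{-\lambda f(x,\cdot)-\varphi(\lambda)}$, and let $e(\lambda)=\int f(x,\cdot)\,d\nu_\lambda$. The function $e$ is finite, continuous and nonincreasing on $\Theta$. Since $D(\nu_\lambda\|\pi)=-\lambda e(\lambda)-\varphi(\lambda)$, we have
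$$D(\nu_\lambda\|\pi)+\lambda(e(\lambda)-v')\le c. \tag{19}$$

For any $\delta>0$ there are $\lambda\in\Theta$ and $h\ge0$ such that
$$e(\lambda)-h<v,\qquad D(\nu_\lambda\|\pi)+\tau h<c+\delta, \tag{20}$$
where $\infty\cdot0=0$. This follows from (19) in three cases.

- If $e(\lambda)\le v'$ somewhere on $\Theta$, take the smallest such $\lambda$ and $h=0$. Then either $\lambda=0$ or $e(\lambda)=v'$.
- If $e>v'$ on $\Theta$ and $\tau=\infty$, then $e(\lambda)-v'\le c/\lambda$. Take $\lambda$ large and $h=0$.
- If $e>v'$ on $\Theta$ and $\tau<\infty$, take $h=e(\lambda)-v'\le e(0)-v'$, with $\lambda$ close to $\tau$. For $\tau=0$, take $\lambda=0$.

Condition $\nu_\lambda$ on $\{f(x,\cdot)\ge-M\}$ with $M$ large. The resulting law $\nu$ has a bounded density, and its mean $F_\nu(x)$ and entropy still satisfy the strict inequalities (20). Choose $r>0$ such that $F_\nu<v+h$ on $B=\{w\in X:|w-x|\le r\}$.

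If $h=0$, then (9) bounds the middle term of (17) below by $-(c+\delta)$. If $h>0$, then
$$\limsup_{n\to\infty}\frac1n\ln P\{f_r(x,\xi_0)\le-nh\}\ge-\tau h, \tag{21}$$
since otherwise $Ee^{-\lambda f_r(x,\xi_0)}$ would be finite for some $\lambda>\tau$. Evaluate $F_n$ at a point that minimizes $f(\cdot,\xi_n)$ on $B$. By independence,
$$P\{\min F_n\le v\}\ge P\{f_r(x,\xi_n)\le-nh\}\;P\Big\{\frac{n-1}n\max_BF_{n-1}\le v+h\Big\}.$$
Relations (9), (20) and (21) again give the lower bound $-(c+\delta)$. Let $\delta\downarrow0$, and optimize over $x$ and $v'<v$. This proves (17).

Theorem 1 with $a=0$ gives the exact exponent $V^+$ for upper deviations at its continuity points. Together with (17) and the monotonicity of $V$ and $V^+$, this proves (18). $\square$

Theorem 5 also applies to exact recovery of a sharp minimum, which is treated for bounded derivatives in [14] and [2, Theorem 3]. Take the setting of Section 3 with $s=1$ and independent observations. Use the directional derivative $f'(x_0,y;u)$ as the loss, with $u$ in the closure of the set of unit feasible directions at $x_0$. The event $\{\operatorname{argmin}F_n\ne\{x_0\}\}$ lies between $\{\min_uF_n'(x_0;u)<0\}$ and $\{\min_uF_n'(x_0;u)\le0\}$. Its upper logarithmic limit therefore lies between $-V(0-)$ and $-V(0)$, computed for this loss.

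## 6. NONSTATIONARY OBSERVATIONS AND CONTINUOUS PARAMETERS

The proof of (7) does not use stationarity. Let $F_n=n^{-1}\sum_{i=1}^nh_i$, where the $h_i$ are random elements of $C(X)$ with $E\|h_i\|<\infty$. Suppose that for every $\eta>0$,
$$\sup_iP\{\omega(h_i,r)>\eta\}=O(r^s).$$
Define $H_n$ using the joint law of $h_1,\dots,h_n$. Then (4) holds with the same proof, and so does (15) if $X$ and the $h_i$ are convex.

Nonstationary observations correspond to $h_i(x)=h(i,x,\xi_i)$. A process observed on $[0,n]$ corresponds to $h_i(x)=\int_{i-1}^ih(t,x,\xi(t))\,dt$. For a random field observed on boxes with integer sides, the $h_i$ are the contributions of the sites or unit cubes. In that case $n$ is the volume, and all limits are taken along the given sequence of boxes.

## FINAL CONCLUSIONS

The compactness assumption of [2] can be replaced by a power tail for the modulus of continuity. The worst-case cost relative to the entropy exponent is exactly the factor $s/(s+d)$. For the distance to the solution of a convex problem it is $s/(s+m-1)$. Under (R$_s$), (M) and (L), the solutions converge exponentially if and only if the one-sided condition (C) holds.

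Under the first hypermixing hypothesis alone we have proved the upper bounds and the sufficiency of (C). The lower bounds and the necessity of (C) use (L). The large deviation principle in Theorem 3 and formula (18) use independence.
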